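# Generalization in Responsible AI (RAI) Games without Covering Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fairness and robustness objectives score a predictor by its largest expected loss over a family of reweightings of the data. Gupta, Zhai, Suggala and Ravikumar call these objectives *RAI risks*. Their main theorem bounds the gap between the empirical and population RAI risk under $m$ convex divergence constraints, using duality and a union bound over a net of dual variables. In this work, we give a short proof with no net and no union bound over dual variables. It has two parts: (a) a deterministic inequality, obtained by capping the adversary's weights at a level that the population adversary never reaches, and (b) one application of Jensen's inequality and Hoeffding's lemma. The proof uses fewer hypotheses, removes the logarithmic term, and lowers the constant from $10$ to $\sqrt2$.

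## 1 Introduction

A model that is accurate on average can still fail on a part of the population. A common safeguard is to let an adversary reweight the data before the loss is averaged. Gupta et al. [2023] develop this idea into a general framework of RAI games. Their generalization guarantee (Theorem 12, the only theorem of that paper) bounds the estimation error of the RAI risk of a fixed predictor by
$$10\,n^{-1/2}G\sqrt{t+m\log(nL)}$$
with probability at least $1-2e^{-t}$. Here $G$ and $L$ measure the range and the slope of a dual integrand.

Why does this not follow at once from Hoeffding's inequality? The empirical dual minimizer depends on the sample, and the dual integrand becomes arbitrarily steep as the multipliers approach zero. The original argument derives a dual formula through an interchangeability theorem, covers an $(m+1)$-dimensional box by a net, controls the discretization error, and takes a union bound. It also needs the empirical multipliers to stay away from zero, although this is assumed only for the population (Remark 4).

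We avoid the empirical minimizer altogether. We cap the adversary's weights at a level $K$ just above the largest weight prescribed by the population dual minimizer. The cap leaves the population risk unchanged, and it can only lower the empirical risk. It also makes the dual integrand $K$-Lipschitz in the loss for *every* value of the multipliers. A single random variable, the area between the true and empirical distribution functions of the loss, then controls all multipliers at once. The only results we import, beyond elementary analysis, are the minimax theorem and Hoeffding's lemma.

## 2 Problem Setup and Background

Let $z_1,\dots,z_n$ be independent samples from a distribution $P$ on $\mathcal Z$, with empirical distribution $\widehat P$. Fix a hypothesis $h$ whose loss $\ell_h:\mathcal Z\to[0,B]$ is measurable, with $B>0$. Fix continuous convex functions $g_1,\dots,g_m:\mathbb R_+\to\mathbb R$ and real numbers $c_1,\dots,c_m$.

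**Definition 1 (RAI Risk)** *A measurable weight $r:\mathcal Z\to\mathbb R_+$ is feasible for a distribution $Q$ if $\mathbb E_Q\,r=1$ and $\mathbb E_Q\,g_i(r)\le c_i$ for all $i$. The RAI risk under $Q$ is*
$$R(Q)=\sup\{\mathbb E_Q[r\,\ell_h] : r \text{ is feasible for } Q\}.$$

In the notation of Gupta et al., $R_W(h)=R(P)$ and $\widehat R_{W_n}(h)=R(\widehat P)$. Allowing repeated sample points to carry different weights changes nothing, since averaging those weights preserves feasibility and the objective.

For $\theta=(\lambda,\tau)\in\Theta:=\mathbb R_+^m\times\mathbb R$, write
$$G_\lambda=\sum_i\lambda_ig_i,\qquad G_\lambda^*(y)=\sup_{s\ge0}\{sy-G_\lambda(s)\}.$$
The population dual objective is
$$J(\theta)=\mathbb E_P\,G^*_\lambda(\ell_h-\tau)+\sum_{i=1}^m\lambda_ic_i+\tau. \tag{1}$$
As in the original theorem, we suppose that $J$ has a minimizer $\theta^*=(\lambda^*,\tau^*)$. We do not assume the duality formula $R(P)=J(\theta^*)$.

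### 2.1 Related Work

**Distributionally Robust Optimization (DRO).** For one constraint, the dual (1) is classical [Ben-Tal et al., 2013]. Duchi and Namkoong [2021] prove concentration for Cressie–Read divergences, and Levy et al. [2020] bound the bias of the empirical CVaR and $\chi^2$ risks.

**Capping the weights.** Li [2026] caps the likelihood ratio to study the sample complexity of a single general divergence. That work bounds the truncation error through the growth of the divergence, and analyzes the capped dual as a stochastic program over a bounded box. We use the same capped problem. Our cap is chosen from $\theta^*$, so there is no truncation error at $P$ and no box is needed.

**Distances between loss distributions.** Prashanth and Bhat [2022] derive concentration for risk measures that are Hölder continuous in the Wasserstein distance. Our last step in Proposition 1 follows their argument for CVaR. RAI risks need not be globally Lipschitz in this distance, and our contribution is a Lipschitz estimate with one endpoint fixed at $P$.

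Another established route uses the uniform distance between distribution functions [Leqi et al., 2022] and the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990]. Applied directly to (1), it replaces the net by a cited uniform convergence theorem. It still requires the duality formula and control of the empirical minimizer.

## 3 Generalization Guarantees

In this section, we compare the RAI risks of two distributions and then deduce the deviation bound. Complete proofs are in Appendix C.

### 3.1 Stability of the Population RAI Risk

**Definition 2 (Top Weight)** *Let $\varphi(x)=G^*_{\lambda^*}(x-\tau^*)$, a convex nondecreasing function of $x\in\mathbb R$. The top weight $\kappa$ is the right derivative of $\varphi$ at $B$, with $\kappa=\infty$ if $\varphi$ is infinite on $(B,\infty)$.*

Thus $\kappa$ is the largest weight that a best response to $\theta^*$ can give to a point of loss $B$. We compare distributions through the Wasserstein distance between the laws of the loss,
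$$D(Q)=\int_0^B\big|Q(\ell_h>v)-P(\ell_h>v)\big|\,dv .$$

**Proposition 1** *Suppose $\kappa<\infty$. Then $\kappa\ge1$, and every distribution $Q$ on $\mathcal Z$ satisfies*
$$|R(Q)-R(P)|\le\kappa\,D(Q).$$

### 3.2 Deviation Bound

Taking $Q=\widehat P$ leads to the main result. The bound by the rightmost expression in (2) is Theorem 12 of Gupta et al. [2023].

**Theorem 2** *Let the $g_i$ be convex and differentiable. Assume that, for every data distribution, the minimizers of (1) lie in*
$$\mathcal E=\{(\lambda,\tau)\in\Theta:\|\lambda\|_\infty\le\bar\Lambda,\ |\tau|\le T\},$$
*and that $\min_i\lambda_i^*\ge\underline\Lambda>0$ for $P$. Set*
$$G=\sup_{(\lambda,\tau)\in\mathcal E}\big[G^*_\lambda(B-\tau)-G^*_\lambda(-\tau)\big],\qquad
L=\sup_{\substack{x\in[0,B],\ (\lambda,\tau)\in\mathcal E\\ \min_i\lambda_i\ge\underline\Lambda}}\Big\|\frac{\partial G^*_\lambda(x-\tau)}{\partial(\lambda,\tau)}\Big\|_2 .$$
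*Then for every $t>0$, with probability at least $1-2e^{-t}$,*
$$|R_W(h)-\widehat R_{W_n}(h)|\ \le\ B\kappa\sqrt{\frac t{2n}}\ \le\ G\sqrt{\frac{2t}n}\ \le\ 10\,n^{-1/2}G\sqrt{t+m\log(nL)}. \tag{2}$$
*The first inequality needs only the assumptions of Section 2. Moreover, $\kappa\le L$.*

If $G_\lambda^*$ has a kink, we read $L$ as a bound on its one-sided derivatives. We take $L=\infty$ if these are not finite.

**Remark 3 (The constant $G$)** The box $\mathcal E$ of the original statement contains $(0,0)$, where $G_0^*(B)-G_0^*(0)=\infty$. Read literally, therefore, that statement has $G=\infty$. Our proof does not exploit this. It uses the supremum defining $G$ only at the point $\theta^*/2$, so (2) also holds when the supremum is restricted to $\min_i\lambda_i\ge\underline\Lambda/2$. If $\tau^*-B\ge-T$, it can be restricted to $\min_i\lambda_i\ge\underline\Lambda$. In all cases we obtain the bound $BL\sqrt{t/(2n)}$, which does not involve $G$.

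**Remark 4 ($\chi^2$-DRO)** Take $m=1$, $g_1(s)=(s-1)^2$ and $c_1=\rho>0$. Then $G^*_\lambda(y)=y+y^2/(4\lambda)$ for $\lambda>0$ and $y\ge-2\lambda$. Suppose the loss has mean $\mu$ and standard deviation $\sigma>\mu\sqrt\rho$. Near $(\sigma/(2\sqrt\rho),\mu)$ we have
$$J(\lambda,\tau)=\mu+\lambda\rho+\frac{\sigma^2+(\mu-\tau)^2}{4\lambda},$$
so this point is the minimizer and
$$\kappa=1+\sqrt\rho\,(B-\mu)/\sigma .$$
As $\rho\to0$, the first bound in (2) becomes Hoeffding's inequality with its usual constant.

This example also shows that the empirical multiplier can vanish although $\lambda^*>0$. If all sampled losses equal $x$, the empirical dual objective is at least $x+\lambda\rho$, and it equals $x$ at $(0,x)$. The original proof restricts both dual problems to $\lambda\ge\underline\Lambda$ and does not account for such samples. Proposition 1 applies to them unchanged.

## 4 Conclusion

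We reduced the generalization theorem for RAI risks to a deterministic comparison of two loss distributions. The resulting bound is Hoeffding's bound multiplied by the top weight $\kappa$ of the population adversary. The number and the form of the constraints enter only through $\kappa$.

## References

A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59(2), 2013.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3), 2021. arXiv:1810.08750.

Y. Gupta, R. Zhai, A. Suggala, and P. Ravikumar. Responsible AI (RAI) games and ensembles. *NeurIPS*, 2023. arXiv:2310.18832.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

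L. Leqi, A. Huang, Z. C. Lipton, and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022. arXiv:2206.13648.

D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020. arXiv:2010.05893.

Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *Journal of Machine Learning Research*, 23, 2022. arXiv:1902.10709.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

## A Limitations

Like the original theorem, our bound concerns a fixed hypothesis and depends on the data distribution. It is uninformative when $\kappa=\infty$, for instance when $\lambda^*=0$. It does not replace the distribution-free bounds of Duchi and Namkoong [2021] or Li [2026].

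## B Background

**Minimax theorem** [Sion, 1958]. Let $M$ and $N$ be nonempty convex subsets of topological vector spaces, with $M$ compact. Let $\Phi:M\times N\to\mathbb R$ be concave and upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. Then $\sup_M\inf_N\Phi=\inf_N\sup_M\Phi$.

**Hoeffding's lemma** [Hoeffding, 1963]. If a random variable $\xi$ takes values in $[0,1]$, then $\mathbb E\,e^{a(\xi-\mathbb E\xi)}\le e^{a^2/8}$ for every $a\in\mathbb R$.

## C Generalization

### C.1 Proof of Proposition 1

Fix $K>\kappa$. For $\theta\in\Theta$ and $x\in[0,B]$, define the pointwise Lagrangian and its capped maximum by
$$u_\theta(x,s)=sx+\tau(1-s)+\sum_i\lambda_i\big(c_i-g_i(s)\big),\qquad f_\theta(x)=\max_{0\le s\le K}u_\theta(x,s).$$
The function $f_\theta(x)$ is convex in $\theta$ and $K$-Lipschitz in $x$. Without the cap we would recover (1), since $J(\theta)=\mathbb E_P\sup_{s\ge0}u_\theta(\ell_h,s)$.

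**The cap is inactive near $\theta^*$.** Let primes denote right derivatives, and put $y=\tau^*+G'_{\lambda^*}(K)$. The supremum defining $\varphi(y)$ is attained at $s=K$, so $\varphi'(y)\ge K>\varphi'(B)$. Hence $y>B$. In other words,
$$\tau+\sum_i\lambda_ig_i'(K)>B$$
holds at $\theta^*$, and therefore at all nearby $\theta$. For these $\theta$ and all $x\le B$, the concave function $u_\theta(x,\cdot)$ decreases on $[K,\infty)$, so
$$f_\theta(x)=\sup_{s\ge0}u_\theta(x,s). \tag{3}$$
Thus the convex function $\theta\mapsto\mathbb E_Pf_\theta(\ell_h)$ agrees with $J$ near $\theta^*$. It has a local minimum at $\theta^*$, and hence a global one.

**A sandwich for every $Q$.** We claim that
$$\inf_{\theta\in\Theta}\mathbb E_Qf_\theta(\ell_h)\ \le\ R(Q)\ \le\ \mathbb E_Qf_{\theta^*}(\ell_h). \tag{4}$$
The right inequality follows from (3), because every feasible $r$ satisfies $\mathbb E_Q[r\ell_h]\le\mathbb E_Q\,u_{\theta^*}(\ell_h,r)$.

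For the left inequality, apply the minimax theorem to $\Phi(r,\theta)=\mathbb E_Q\,u_\theta(\ell_h,r)$ on $M\times\Theta$, where $M=\{r\in L^2(Q):0\le r\le K\}$ is convex and weakly compact. The function $\Phi$ is affine in $\theta$. It is concave and norm-continuous in $r$, and hence weakly upper semicontinuous. The two inner problems are explicit:

- $\inf_\theta\Phi(r,\theta)$ equals $\mathbb E_Q[r\ell_h]$ if $r$ is feasible, and $-\infty$ otherwise.
- $\sup_{r\in M}\Phi(r,\theta)=\mathbb E_Qf_\theta(\ell_h)$. To attain it, let $r(z)$ be the smallest maximizer of $u_\theta(\ell_h(z),\cdot)$ on $[0,K]$. This is a nondecreasing function of $\ell_h(z)$, so it is measurable.

The left side of (4) is therefore the supremum of $\mathbb E_Q[r\ell_h]$ over feasible $r\le K$, which is at most $R(Q)$.

**Comparing $Q$ with $P$.** By the first step, the two ends of (4) coincide when $Q=P$, so both equal $R(P)$. They are finite, so some $r\le K$ is feasible for $P$. This forces $K\ge1$.

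Every $K$-Lipschitz function $f$ on $[0,B]$ satisfies $f(x)=f(0)+\int_0^Bf'(v)\,\mathbb I[x>v]\,dv$, and hence
$$|\mathbb E_Qf(\ell_h)-\mathbb E_Pf(\ell_h)|\le K\,D(Q).$$
This applies to every $f_\theta$. So both ends of (4) lie within $K\,D(Q)$ of $R(P)$, and so does $R(Q)$. Let $K\downarrow\kappa$. $\qquad\blacksquare$

### C.2 Proof of Theorem 2

**Concentration.** For fixed $v$, the difference $\Delta(v)=\widehat P(\ell_h>v)-P(\ell_h>v)$ is a centered average of $n$ independent indicators. For $a>0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,e^{aD(\widehat P)/B}\ \le\ \frac1B\int_0^B\mathbb E\big[e^{a\Delta(v)}+e^{-a\Delta(v)}\big]\,dv\ \le\ 2e^{a^2/(8n)} .$$
By Markov's inequality with $a=\sqrt{8nt}$, we have $D(\widehat P)\le B\sqrt{t/(2n)}$ with probability at least $1-2e^{-t}$. Proposition 1 now gives the first inequality of (2), which is trivial if $\kappa=\infty$.

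**Constants.** The value $\varphi(0)$ is finite, because $\varphi(0)\le\mathbb E_P\varphi(\ell_h)$ and $J(\theta^*)\le J(0,B)=B$. Since $\varphi$ is convex and nondecreasing, and $G^*_\lambda(y)=2G^*_{\lambda/2}(y/2)$,
$$B\kappa\ \le\ \varphi(2B)-\varphi(0)\ =\ 2\big[G^*_{\lambda^*/2}(B-\tau^*/2)-G^*_{\lambda^*/2}(-\tau^*/2)\big]\ \le\ 2G,$$
where the last step uses $\theta^*/2\in\mathcal E$. This is the second inequality of (2). For the second variant in Remark 3, use instead $B\kappa\le\varphi(2B)-\varphi(B)$, which is the range at $(\lambda^*,\tau^*-B)$, read as infinite if $\varphi(2B)=\infty$.

Finally, $-\kappa$ is a one-sided $\tau$-derivative of $G^*_\lambda(B-\tau)$ at $\theta^*$, so $L\ge\kappa\ge1$. Hence $\log(nL)\ge0$, and the last inequality of (2) follows. $\qquad\blacksquare$
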